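# Certified Optimal Outlier Detection for PCA of Growing Rank by Chunk Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing the $k$ of $n$ points whose removal minimizes the rank-$r$ PCA error is NP-hard. Wan and Schweitzer approached this problem by eliminating chunks of points inside an A* search. We show when chunk elimination is exactly optimal, and how to certify that it is. Our algorithm returns an optimal set on every input. On Gaussian data of effective rank $\rho$, with high probability it takes time $n^{O(1+\Delta)}$, where $\Delta$ is $\rho k^2/n^2$ up to logarithmic factors. The problem is thus solved exactly in polynomial time for up to about $n/\sqrt\rho$ removed points, even when the rank and the dimension are nearly linear in $n$. No separation between removed and retained points is assumed. In dimension $o(n)$, certificates built from the usual interlacing bound need $\binom nk^{1-o(1)}$ search nodes on the same data. For nearly linear rank, a lower bound for low-degree polynomials matches our exponent up to logarithmic factors.

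## 1 Introduction

A direct way to make Principal Component Analysis (PCA) robust is to let it discard $k$ points. Shah et al. (2018) searched for the best $k$ points with A*, using a lower bound derived from eigenvalue interlacing. Wan and Schweitzer (2021) accelerated that search by removing many points at once, and used the final search frontier to bound the sub-optimality of the answer.

Their experiments leave a question open. The fast greedy variant often finds the optimum, but the reported bounds are usually far from proving optimality, and the optimal variant does not scale. Can the optimum be both found and certified when $r$ and $k$ are large?

In the worst case, even deciding whether the optimum is zero is NP-hard (see Hardt and Moitra 2013). Simonov et al. (2019) gave an exact algorithm that is polynomial in fixed dimension. Dahiya et al. (2021) gave an approximation scheme for fixed rank, and parameterized algorithms for separated outliers. Bhaskara and Kumar (2018) obtained polynomial time by exceeding both budgets. Meng, Gómez, and Mazumder (2026) developed branch-and-bound for the related regression problem. We know of no earlier polynomial-time exact guarantee for polynomially large $r$ and $k$ without separation.

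| Algorithm | Answer | Time |
|---|---|---|
| Simonov et al. (2019) | optimal | $n^{O(m^2)}$, worst case |
| Dahiya et al. (2021) | within $1+\epsilon$ | $n^{O(r\log r/\epsilon^2)}$, worst case |
| Optimal Chunk-A* | optimal | at least $\binom nk^{1-o(1)}$ in our model, if $m=o(n)$ |
| Algorithm 1 | optimal | $n^{O(1+\Delta)}$ in our model |

Table 1: Algorithms that respect both budgets. Here $m$ is the dimension.

### Our Approach

We write the PCA error as a contour integral. This separates the effect of each point from the interactions between points. We then show that the interactions inside all large sets can be bounded by inspecting small sets only.

Weak interactions are useful only if few points lie near the boundary between removed and retained. That boundary depends on the unknown optimum. We handle this dependence by counting. A local optimum is likely to have a sparse boundary, and one such local optimum forces all the others to be close to it. Hence there are few local optima, and a union bound applies to all of them.

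Several ingredients have precedents. Searching only near a boundary is the "core" idea for random integer programs (Beier and Vöcking 2004; Dey, Dubey, and Molinaro 2021). Bounding large submatrices through small ones is used to certify restricted isometries (Koiran and Zouzias 2014; Ding et al. 2021). Rubinstein and Hopkins (2025) certify bounds on how far deletions can move a regression coefficient.

### Our Results

- Algorithm 1 is correct on every input (Theorem 1).
- On Gaussian data, greedy elimination with $O(\log k)$ chunks misses at most $\Delta$ points of the optimal set, and the optimum is certified in time $n^{O(1+\Delta)}$. For $k<n/(\sqrt\rho\ln^{16}n)$ we have $\Delta=0$ (Theorem 2).
- Adversarial gross outliers, once proposed, can be certified as well (Theorem 3).
- Interlacing certificates are nearly exhaustive, and there is low-degree evidence that our exponent is optimal for nearly linear rank (Theorems 4 and 5).

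For example, effective rank $\sqrt n$ and $k=n^{0.74}$ are handled exactly in polynomial time. The results are asymptotic, and we have not optimized the logarithms.

### Paper Organization

Section 2 derives the error formula and Section 3 gives the algorithm. Section 4 states and proves its guarantees. Section 5 treats gross outliers, and Section 6 gives the lower bounds.

## 2 The PCA Error as a Contour Integral

Let $X=(x_1\dots x_n)$ be $m\times n$, and put $d=m-r\ge1$ and $L=\ln n$. Throughout, $r,k\ge1$ and $n$ is sufficiently large. The error after removing $S$ is
$$E(S)=\min_P\sum_{i\notin S}\|Px_i\|^2,$$
where $P$ ranges over orthogonal projectors of rank $d$. We call a minimizer a *residual projector*. The *distance* between $k$-sets $S,S'$ is $|S\setminus S'|$. For an $n\times n$ matrix $N$, the principal submatrix on $T$ is $N_T$. Unmarked matrix norms are operator norms.

Let $G=X^TX$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and suppose
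$$\lambda_r>0,\qquad \lambda_{r+1}\le\lambda_r/4,\qquad r+\sum_{j>r}(\lambda_j/\lambda_r)^2\le n/64.\tag{1}$$
Let $G_0$ be the best rank-$r$ approximation of $G$. Let $\Gamma$ be the circle $|\zeta|=\theta$, where $\theta=\lambda_r/2$. Define the following functions of $\zeta$:
$$Q=\zeta(\zeta I-G)^{-1},\quad Q_0=\zeta(\zeta I-G_0)^{-1},\quad \tau=\tfrac1n\operatorname{tr}Q,\quad \tau_0=\tfrac1n\operatorname{tr}Q_0,$$
$$M=Q/\tau-I,\qquad A=Q_0/\tau_0-I,\qquad R=M-A.$$
On $\Gamma$, the $j$th eigenvalue of $Q-I$ has modulus at most $2$ for $j\le r$, and at most $4\lambda_j/\lambda_r$ for $j>r$. Thus $|\tau-1|\le1/2$ by (1) and Cauchy–Schwarz.

On the closed disc, $Q_0$ is analytic and $|\tau_0-1|\le2r/n$. So $A$ is analytic there, and **every product of entries of $A$ integrates to zero over $\Gamma$.**

Put
$$F_p(S)=\frac1{2\pi\mathrm i}\oint_\Gamma\operatorname{tr}(M_S^p)\,d\zeta .$$
This is real by conjugation symmetry. It is a sum over closed walks of length $p$ in $S$, and hence a polynomial of degree at most $p$ in the indicator vector $1_S$.

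**Lemma 1.** If (1) holds and $\|M_S\|<1$ on $\Gamma$, then for a number $\beta$ independent of $S$,
$$E(S)=E(\emptyset)-\beta|S|+\sum_{p\ge1}\frac{(-1)^p}{p}F_p(S).$$

*Proof.* Let $\bar S$ be the complement of $S$. Jacobi's identity gives
$$\frac{\zeta^{|S|}\det(\zeta I-G_{\bar S})}{\det(\zeta I-G)}=\det Q_S=\tau^{|S|}\det(I+M_S).$$
The right side has a continuous logarithm on $\Gamma$. By the argument principle, $G_{\bar S}$ has exactly $r$ eigenvalues outside $\Gamma$. Those inside sum to $E(S)$. Therefore
$$E(S)-E(\emptyset)=\frac1{2\pi\mathrm i}\oint\zeta\,d\log\det Q_S=-\frac1{2\pi\mathrm i}\oint\log\det Q_S\,d\zeta .$$
Now expand $\log\det(I+M_S)$. ■

## 3 The Certified Chunk Algorithm

Lines 1–3 are the greedy variant of Chunk-A*, with each chunk using half of the remaining budget. The other lines repair and certify its answer.

```
Algorithm 1: Certified chunk elimination.
Input: X, r, k.      Output: an optimal set of k outliers.
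1  S0 = the empty set.
2  while |S0| < k do
3      Add to S0 the ⌈(k−|S0|)/2⌉ columns i outside S0
         with the smallest values of E(S0 + i).
4  for s = 1, and then for s = ⌈L³⌉, ..., k do
5      S = the best k-set within distance (s−1)(1+log₂k) of S0.
6      if the level-s test returns a value g,
          S is (s,g)-separated, and
          no k-set within distance 2s−2 of S is better
7      then return S.
8  Return the result of exhaustive search.
```

### The Margins

For a $k$-set $S$, the *margin* of $i\in S$ is
$$\psi_i=\min_{j\notin S}E(S-i+j)-E(S).$$
The set is a *local optimum* if all its margins are nonnegative. A local optimum is *$(s,g)$-separated* if its $j$th smallest margin is at least $25gj$ whenever $s\le j\le k$.

### The Interaction Test

Write $\|u\|_{(s)}=\max(\|u\|_1,s\|u\|_\infty)$. We call $X$ *$(s,g)$-smooth* if, for some function $b$, the multilinear extension $f$ of $S\mapsto E(S)-b(|S|)$ satisfies
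$$|u^T\nabla^2f(z)v|\le g\|u\|_{(s)}\|v\|_{(s)}\tag{2}$$
for all $u,v$ and all $z\in[0,1]^n$ with at most $2k$ nonzero entries.

The level-$s$ test computes
$$\mu=\max_{\zeta\in\Gamma,\ |T|\le4s}\max(\|A_T\|,\|R_T\|),\qquad \nu=\theta\max_{\zeta\in\Gamma,\ i,j}|R_{ij}|.$$
It fails unless (1) holds and $\mu\lceil4k/s\rceil\le1/4$. Otherwise, at level $1$ it returns $g=44\mu\nu$. At higher levels it returns
$$g=\frac{\nu}{n^2}+\frac1{s^2}\sum_{p=2}^{p_0}6^{4p}\Big(\frac ks\Big)^{p-2}\omega_p,\qquad \omega_p=\max_{|T|=|T'|\le4s}|F_p(T)-F_p(T')|,\tag{3}$$
where $p_0=\lceil\log_2(8n^4)\rceil\le6L$.

We count arithmetic operations, and treat eigendecompositions and the one-dimensional maxima and integrals over $\Gamma$ as polynomial-time steps. Upper estimates of $\mu,\nu,\omega_p$ suffice. Running the algorithm through level $s$ takes time $n^{O(1+(s-1)L)}$.

## 4 Guarantees of the Algorithm

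**Theorem 1 (Arbitrary data).** Algorithm 1 returns an optimal set. Moreover, suppose that $X$ is $(s,g)$-smooth with $g>0$, and that $S_*$ is $(s,g)$-separated. Then:

a. A $k$-set at distance at least $2s-1$ from $S_*$ has larger error than $S_*$ and is not a local optimum.

b. Every chunk in Line 3 has at most $s-1$ columns outside $S_*$. The same holds if smaller chunks are used.

In the *Gaussian model*, the columns of $X$ are independent $N(0,\Sigma)$. The $d$ smallest eigenvalues of $\Sigma$ lie in $[1,\kappa]$, where $\kappa$ is a fixed constant. The other $r$ eigenvalues are arbitrary, subject to being at least $\sigma\ge1000\kappa$. The *effective rank* is
$$\rho=r+d/\sigma^2,$$
which is at most $2r$ when $\sigma\ge\sqrt{d/r}$. We assume $m\le n/2$ and $\rho,k\le n/L^{11}$.

**Theorem 2 (Gaussian data).** Put $\Delta=\lfloor L^{32}\rho k^2/n^2\rfloor$. In the Gaussian model, with probability $1-O(1/L)$:

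a. The greedy set $S_0$, and every local optimum, is within distance $\Delta$ of an optimal set.

b. Algorithm 1 runs in time $n^{O(1+\Delta)}$.

### Proof of Theorems

The letters $c,C$ and the notation $\lesssim$ refer to constants that depend only on $\kappa$.

**Lemma 2.** Let $f$ be multilinear of degree at most $p$, with $|f(1_T)|\le\omega$ for $|T|\le4s$. Suppose $p\ge2$ and $p\ln(2n+2)\le2s\le2k$. Then (2) holds with $g=2\cdot6^{4p}(k/s)^{p-2}\omega/s^2$.

*Proof.* Every coefficient of $f$ is an alternating sum of at most $2^p$ values on sets of size at most $p$. Hence $|f(1_T)|\le(2n+2)^p\omega$ for all $T$.

Let $w\in[0,1]^n$ with $\|w\|_1\le s$. Then $f(w)=\mathbb Ef(1_T)$, where $T$ contains each $i$ independently with probability $w_i$. Chernoff's bound gives $\Pr(|T|>4s)\le e^{-2s}$. So $|f(w)|\le2\omega$.

Take $u,v\ge0$ with $\|u\|_{(s)},\|v\|_{(s)}\le s$, and take $z$ as in (2). The polynomial
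$$\phi(a_1,a_2,a_3)=f\Big(\tfrac13\big(a_1\tfrac{s}{2k}z+a_2u+a_3v\big)\Big)$$
is bounded by $2\omega$ on $[0,1]^3$.

By V. A. Markov's inequality (Rivlin 1990), the coefficients of a degree-$p$ polynomial bounded by $1$ on $[0,1]$ are dominated by those of the Chebyshev polynomial $T_p(2a-1)$. Their absolute values sum to at most $6^p$. Applying this in each variable bounds the absolute coefficient sum of $\phi$ by $2\omega6^{3p}$. Thus
$$|u^T\nabla^2f(z)v|=9\,|\partial_2\partial_3\phi(6k/s,0,0)|\le18\,\omega\,6^{3p}(6k/s)^{p-2}.$$
Splitting general $u,v$ into positive and negative parts costs a factor of $4$. Rescaling finishes the proof. ■

**Lemma 3.** If the level-$s$ test returns $g$, then $X$ is $(s,g)$-smooth.

*Proof.* Split a set $T$ of size at most $4k$ into at most $\lceil4k/s\rceil$ blocks of size at most $s$. Every corresponding block of $A_T$ or $R_T$ has norm at most $\mu$. So $\|A_T\|,\|R_T\|\le1/4$, and Lemma 1 applies to $T$.

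The off-diagonal entries of $\nabla^2f(z)$ are averages of second differences on sets of size at most $2k+2\le4k$. The diagonal entries are zero, and $F_1$ contributes nothing.

Let $s=1$. From the product of entries of $M$ along a closed walk, subtract the corresponding product for $A$. This shows that the walk contributes at most $p\nu(2\mu)^{p-1}$ to $F_p$ in absolute value. A second difference in $i,j$ involves only walks that visit both, and there are at most $p^2(4k)^{p-2}$ of these. Since $8k\mu\le1/2$, each second difference of $E$ is at most
$$2\mu\nu\sum_{p\ge2}p^22^{2-p}=44\mu\nu$$
in absolute value.

Let $s\ge L^3$. For $2\le p\le p_0$, subtract from $F_p$ its average over all permutations of the columns. This average has degree at most $p$ and depends only on $|S|$. Lemma 2 applies to the difference with $\omega=\omega_p$.

For $p>p_0$, subtracting $\operatorname{tr}(A_T^p)$ gives $|F_p(T)|/p\le n^2\nu2^{1-p}$. These terms together have second differences at most $8n^2\nu2^{-p_0}\le\nu/n^2$. This proves (3). ■

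The next two lemmas show that the test passes on Gaussian data. We use the following consequence of the logarithmic Sobolev inequality on $SO(n)$ (Meckes 2019; Aida and Stroock 1994). For Haar-distributed $W$, Lipschitz $\phi$, and $q\ge2$,
$$\|\phi(W)-\mathbb E\phi(W)\|_{L^q}\lesssim\sqrt{q/n}\;\big\|\,\|\nabla\phi(W)\|_F\big\|_{L^q}.\tag{4}$$
We also use standard Gaussian bounds on singular values and quadratic forms (Davidson and Szarek 2001; Vershynin 2018).

**Lemma 4.** Let $N=WDW^T$, where $D$ is a fixed complex diagonal matrix of trace zero. Let $\Pi$ be the coordinate projector on $T$, and let $q\ge\max(2,|T|)$. The following bounds hold in $L^q$:
$$\|N_T\|\lesssim\frac{\sqrt q\|D\|_F+q\|D\|}{n},\qquad \|N\Pi\|\lesssim\frac{\|D\|_F+\sqrt q\|D\|}{\sqrt n},$$
$$\|N\Pi\|_F\lesssim\sqrt{q/n}\,\|D\|_F,\qquad \|N_T\|_F\lesssim\frac qn\|D\|_F .$$

*Proof.* For a real unit vector $u$, the variable $u^TNu$ is distributed as $\xi^TD\xi/\|\xi\|^2$, with $\xi$ standard Gaussian. This ratio is independent of $\|\xi\|$. So the Hanson–Wright inequality gives
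$$n\|u^TNu\|_{L^q}\le\|\xi^TD\xi\|_{L^q}\lesssim\sqrt q\|D\|_F+q\|D\|.$$
A net of size $9^{|T|}\le9^q$, applied to real and imaginary parts, gives the first bound.

The functions $\|Nu\|$ and $\|N\Pi\|_F$ are $\|D\|$-Lipschitz in $W$. Their mean squares are $\|D\|_F^2/n$ and $|T|\,\|D\|_F^2/n$. Inequality (4) and the net give the second and third bounds.

Finally, the first bound for two-element sets gives $\mathbb E\|N_T\|_F\lesssim|T|\,\|D\|_F/n$. The gradient of $\|N_T\|_F$ has norm at most $2\|N\Pi\|$, so (4) gives the last bound. ■

From now on put
$$\alpha=\frac{k\sqrt\rho}{n},\qquad g_0=\frac{\sqrt d}{kL^2},\qquad s_0=\lceil\max(L^3,L^{18}\alpha^2)\rceil .$$

**Lemma 5.** For $s_0\le s\le k$, the level-$s$ test returns $g\le g_0$ with probability at least $1-n^{-10s}$. If $\alpha\le L^{-13}$, the level-$1$ test does so with probability at least $1-n^{-10s_0}$.

*Proof.* Except with probability $e^{-cn}$, we have $\lambda_r\ge n\sigma/20$ and $\lambda_{r+1}\le5\kappa n$. Condition on such a spectrum. Then (1) holds. By rotational invariance, the eigenvector matrix $W$ of $G$ may be taken Haar-distributed on $SO(n)$.

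Both $A$ and $R$ have the form in Lemma 4. We have
$$R=\big(Q-Q_0-(\tau-\tau_0)(I+A)\big)/\tau,\qquad|\tau-\tau_0|\le\|Q-Q_0\|_F/\sqrt n.$$
Together with the eigenvalue bounds in Section 2, this gives, on $\Gamma$,
$$\|A\|,\|R\|\lesssim1,\qquad \|A\|_F,\|R\|_F\lesssim\sqrt\rho,\qquad \theta\|R\|_F\lesssim n\sqrt d .$$
Put $\eta=(\sqrt{q\rho}+q)/n$. Lemma 4 gives, in $L^q$,
$$\|A_T\|,\|R_T\|\lesssim\eta,\quad \|A\Pi\|\lesssim\eta\sqrt{n/q},\quad \theta\|R\Pi\|_F\lesssim\sqrt{qnd},\quad \theta\|R_T\|_F\lesssim q\sqrt d.\tag{5}$$
The angular derivatives of $A$ and $R$ on $\Gamma$ have norm $O(1)$, and that of $\theta R$ has norm $O(n)$. So a grid of $n^3$ points controls the maxima in the test. By Markov's inequality and a union bound,
$$\mu\lesssim\eta,\qquad\nu\lesssim q\sqrt d,\tag{6}$$
except with probability $O(n^{4s+3}e^{-q})$.

At level $1$, take $q=L^5$. Then $k\eta\le2L^{-8}$, so the test passes with $g\lesssim\sqrt d/(kL^3)$.

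At level $s\ge s_0$, take $q=sL^3$, so that $k\eta/s\le L^{-7}$. It remains to bound $\omega_p$. Regard $M_T$ as $\Pi M\Pi$. A rotation with skew generator $\Omega$ changes $M$ at rate $\Omega M-M\Omega$. Therefore
$$\|\nabla F_p(T)\|_F\le2p\,\Big\|\frac1{2\pi\mathrm i}\oint MM_T^{p-1}\,d\zeta\Big\|_F .$$
Subtract $AA_T^{p-1}$, whose integral is zero. The integrand becomes
$$R\Pi M_T^{p-1}+A\Pi\,(M_T^{p-1}-A_T^{p-1}).$$
Telescope the last difference, so that every term has a factor of $R$, and measure that factor in the Frobenius norm. Hölder's inequality, (5), and (4) give
$$\|F_p(T)-\mathbb EF_p(T)\|_{L^{q/p}}\le q\sqrt d\,(C\eta)^{p-1}.$$
The mean depends only on $|T|$. Since $q/p\ge sL^2/6$, a union bound gives $\omega_p\le q\sqrt d(C\eta)^{p-1}$ for all $2\le p\le p_0$, except with probability $n^{-11s}$. By (6) the test passes, and (3) gives
$$g\lesssim \frac{q\sqrt d}{n^2}+\frac{q\sqrt d\,\eta}{s^2}\lesssim\frac{\sqrt d}{kL^4}.\qquad■$$

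We now turn to margins. Let $P_0$ project onto the $d$ lowest eigenvectors of $\Sigma$. Write $x=y+z$ with $z=P_0x$, so that $y$ and $z$ are independent. For a set $J$ of retained columns, let $Y_J+Z_J$ be the corresponding decomposition of their matrix. Let $B_J=\sum_{i\in J}x_ix_i^T$, with residual projector $P_J$. Let $\Pi_J$ project onto the row space of $Y_J$. Call $J$ *typical* if
$$B_J\succeq n\Sigma/20,\qquad\|Z_J\|^2\le5\kappa n,\qquad\|Z_J\Pi_J\|_F^2\le nd/L^4.\tag{7}$$

For fixed $J$ of size at least $n-k-1$, the first two conditions fail with probability at most $e^{-cn}$. The last quantity is dominated by $\kappa\chi^2_{rd}$, so the third fails with probability at most $e^{-cn/L^4}$. Hence all such $J$ are typical with probability at least $1-1/n$.

**Lemma 6.** Fix the columns of a set $J_0$ of size $n-k$. Suppose that $J_0$ and all the sets $J_0-j$ are typical. Let
$$\psi(x)=\min_{j\in J_0,\ P}\big[\operatorname{tr}(PB_{J_0-j})+\|Px\|^2\big]-\operatorname{tr}(P_{J_0}B_{J_0})$$
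be the margin of a removed column $x$. For $x\sim N(0,\Sigma)$ and $0\le\delta\le\sqrt{d/L}$,
$$\Pr(0\le\psi(x)<\delta)\lesssim\delta\sqrt{L/d}\;\Pr(\psi(x)\ge0)+n^{-20}.$$

*Proof.* Let $J$ be one of the typical sets in the statement, and drop its subscript from $Y$ and $Z$. Since $P_J$ is at least as good as $P_0$,
$$\|P_JY\|_F^2\le\|(I-P_J)Z\|_F^2+2\|P_JY\|_F\|Z\Pi_J\|_F.$$
The projectors have equal rank, so $\|(I-P_J)P_0\|_F=\|P_J(I-P_0)\|_F$. By (7), the first term on the right is therefore at most $\|P_JY\|_F^2/10$. Thus $\|P_JY\|_F\le3\|Z\Pi_J\|_F$, and $\mathbb E\|P_Jy\|^2\lesssim d/L^4$.

It follows that, except with probability $n^{-20}$, the vector $y$ satisfies
$$\|P_Jy\|\le\sqrt d/L,\qquad y^TB_J^{-1}y\le L^{-2}\tag{8}$$
for all these $J$. The second bound uses $y^T\Sigma^{-1}y\sim\chi_r^2$.

Fix such a $y$. Write $z=tz_0$, where $t\sim\chi_d$ is independent of $z_0$ and $1\le\|z_0\|^2\le\kappa$. Fix $z_0$ too, and put
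$$\phi(t)=\psi(y+tz_0),\qquad t_0=\sqrt{d/(40\kappa)},\qquad t_1=\sqrt d+7\sqrt L.$$
By (7), some retained column has squared residual at least $d/20$. So $\psi(x)\le\|P_{J_0}x\|^2-d/20$, and $\phi<0$ on $[0,t_0]$.

Let $t\in[t_0,t_1]$, and let $P$ and $J=J_0-j$ attain the minimum defining $\psi$. The $(r+1)$st eigenvalue of $B_J+xx^T$ is at most $6\kappa n$. Hence $\|P\Sigma P\|\le120\kappa$, which gives $\|P-P_0\|\le1/2$. In particular, $\|Pz_0\|\ge1/2$.

To bound $Py$, we use the curvature identity for spectral projectors (compare Vu et al. 2013). For $\lambda_{r+1}(B_J)\le\gamma\le\lambda_r(B_J)$,
$$\operatorname{tr}\big(B_J(P-P_J)\big)=\operatorname{tr}\big(|B_J-\gamma I|\,(P-P_J)^2\big).$$
This follows by splitting both traces over the range and kernel of $P_J$. For $\gamma=2\lambda_{r+1}(B_J)$ we have $|B_J-\gamma I|\succeq B_J/2$. By optimality of $P$, the left side is at most $\|P_Jx\|^2$. So $\|(P-P_J)B_J^{1/2}\|\le\sqrt2\|P_Jx\|$, and (8) gives
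$$\|Py\|\le\|P_Jy\|+\sqrt2\,\|P_Jx\|/L\le t/4.$$

The function $\phi$ is locally Lipschitz. Wherever it is differentiable in $[t_0,t_1]$,
$$\phi'(t)=2\langle Px,Pz_0\rangle\ge2\|Pz_0\|\big(t\|Pz_0\|-\|Py\|\big)\ge t/4\ge c\sqrt d.$$
So within $[0,t_1]$, the set $\{\phi\ge0\}$ is empty or an interval $[a,t_1]$, and $\{0\le\phi<\delta\}\subseteq[a,a+C\delta/\sqrt d]$.

The logarithmic derivative of the $\chi_d$ density is $(d-1)/t-t$, which is at least $-C\sqrt L$ on $(0,t_1+1]$. Thus the density at any $t\le t_1$ is at most $C\sqrt L\Pr(\chi_d\ge t)$. Also $\Pr(\chi_d>t_1)\le n^{-20}$. Integrating over $t$, $y$, and $z_0$ proves the lemma. ■

**Proof of Theorem 1.** Let $S$ be a $k$-set. Take $U\subseteq S$ and $U'\subseteq\bar S$ with $|U|=|U'|=j\ge s$. Swapping $i\in U$ for $i'\in U'$ changes the error by $\partial_{i'}f-\partial_if-\partial_i\partial_{i'}f$, evaluated at $1_S$. Averaging over all pairs and using (2) gives
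$$\nabla f(1_S)\cdot(1_{U'}-1_U)\ge\sum_{i\in U}\psi_i-gj.\tag{9}$$

*Part a.* Let $S'$ have distance $j\ge2s-1$ from $S_*$, and put $v=1_{S'}-1_{S_*}$. Any $j$ margins of $S_*$ sum to at least $25g\sum_{i=s}^ji\ge25gj^2/4$. By (9) and Taylor's formula,
$$E(S')-E(S_*)\ge\tfrac{25}4gj^2-gj-2gj^2>0.$$
If $S'$ were a local optimum, applying (9) at both sets would give
$$\tfrac{25}4gj^2-2gj\le\big(\nabla f(1_{S_*})-\nabla f(1_{S'})\big)\cdot v\le4gj^2,$$
which is impossible.

The error comparison remains valid, with a weak inequality, when $g=0$. Together with Lemma 3, it shows that any set returned in Line 7 is optimal.

*Part b.* Suppose the current set $S_0$ has size $k-j$ and has $w$ columns outside $S_*$. Put $h=j+2w=\|1_{S_0}-1_{S_*}\|_1$. Suppose the next chunk contains a set $U'$ of $s$ columns outside $S_*$.

At least $\lfloor j/2\rfloor+w+s$ columns of $S_*$ then remain unselected. Let $U$ consist of the $s$ among them with the largest margins. In the increasing order of margins, each has position at least $\lfloor j/2\rfloor+w+1\ge\max(s,h/2)$. With $v=1_{U'}-1_U$, inequality (9) gives
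$$\nabla f(1_{S_*})\cdot v\ge\tfrac{25}2gsh-gs.$$
The selection rule gives $\nabla f(1_{S_0})\cdot v\le0$. By (2), these two quantities differ by at most $2gsh$, a contradiction. ■

**Proof of Theorem 2.** Call a $k$-set $S$ *regular* if its complement satisfies the hypothesis of Lemma 6 and $\Pr(\psi(x)\ge0)\ge n^{-10}$ for a fresh column $x$. Regularity depends only on the retained columns.

Given those columns, $S$ is a local optimum exactly when $k$ independent columns all satisfy $\psi\ge0$. So the expected number of local optima with $\Pr(\psi\ge0)<n^{-10}$ is at most $n^{k-10k}$. With probability $1-O(1/n)$, every local optimum is therefore regular.

Condition on the retained columns of a regular $S$, and on $S$ being a local optimum. Its margins are then independent. By Lemma 6, each is below $25g_0j$ with probability at most $Cj/(kL^{3/2})$. So the $j$th smallest is below $25g_0j$ with probability at most
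$$\binom kj\Big(\frac{Cj}{kL^{3/2}}\Big)^j\le L^{-j}.$$

Let $\mathcal N$ count the regular local optima, and let $\mathcal N_s$ count those that are $(s,g_0)$-separated. We have shown that
$$\mathbb E(\mathcal N-\mathcal N_s)\le2L^{-s}\,\mathbb E\mathcal N.$$
Taking $s=1$ gives $\mathbb E\mathcal N\le2\,\mathbb E\mathcal N_1$, and hence
$$\Pr(\mathcal N\ne\mathcal N_s)\le4L^{-s}\,\mathbb E\mathcal N_1.\tag{10}$$

If $\mathcal N_1\ge1$ and $X$ is $(s,g_0)$-smooth, Theorem 1a confines all local optima to a ball of radius $2s-2$. Such a ball has at most $n^{4s-4}$ sets. Lemmas 3 and 5 therefore give
$$\Pr(\mathcal N_1>n^{4s-4})\le n^{-10s}\qquad(s\ge s_0),$$
where the case $s>k$ is trivial. Consequently, values above $n^{4s_0-4}$ contribute at most $\sum_{s\ge s_0}n^{4s-10s}\le1$ to $\mathbb E\mathcal N_1$. We distinguish two cases.

- If $\alpha\le L^{-13}$, put $s_1=1$. The level-$1$ test gives $\Pr(\mathcal N_1>1)\le n^{-10s_0}$, so $\mathbb E\mathcal N_1\le3$.
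- Otherwise put $s_1=\lceil s_0L\rceil$, and use $\mathbb E\mathcal N_1\le n^{4s_0}$. Here $s_1\le3L^{30}\alpha^2$. Also $s_1\le k$, because $\alpha^2\le k/L^{22}$ and $k\ge\alpha\sqrt n$.

In both cases, (10) shows that all local optima are $(s_1,g_0)$-separated with probability $1-O(1/L)$. This includes all optimal sets. By Lemma 5, we may also assume that the level-$s_1$ test returns $g\le g_0$.

Theorem 1 now places $S_0$ within distance $(s_1-1)(1+\log_2k)\le\Delta$ of an optimal set. It places all local optima within distance $2s_1-2\le\Delta$ of that set. At level $s_1$, Line 5 finds an optimal set and Line 6 accepts it. ■

## 5 Adding Gross Outliers

Theorem 2 covers points whose status is ambiguous. Points far from the subspace can be added to the model, even by an adversary who has seen $X$.

Let $P_*$ be the residual projector of $X$, and let $H$ project onto the top $r$ eigenvectors of $G$. Put $e=\max_i\|P_*x_i\|^2$ and $h=\max_iH_{ii}$.

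**Theorem 3.** Suppose $X$ passes the test at some level. Append $k_0\le k$ columns, each satisfying
$$\|P_*x\|>\sqrt e+\sqrt{10ke}\,\big(\sqrt h+\|x\|/\sqrt{\lambda_r}\big).\tag{11}$$
Then every optimal $k$-set consists of the appended columns and an optimal $(k-k_0)$-set for $X$.

*Proof.* We have $H=(r/n)I-(1-r/n)A(0)$. By the maximum principle and the proof of Lemma 3, $\|H_T\|\le1/64+1/4<0.27$ for $|T|\le k$.

Let $S,P$ be optimal for the enlarged matrix, and put $t=\|PXH\|_F^2$. Using $P$ in place of $P_*$ raises the total error on $X$ by at least $(1-\lambda_{r+1}/\lambda_r)t\ge3t/4$. The optimum is at most $\|P_*X\|_F^2$, so the removed original columns must account for this increase:
$$\tfrac34t\le\sum_{i\in S,\ i\le n}\|Px_i\|^2\le2ke+0.54\,t .$$
Hence $t\le10ke$.

Original columns have residual at most $\sqrt e+\sqrt{th}$ under $P$. Also $\|P-P_*\|^2\le t/\lambda_r$, so (11) gives every appended column a larger residual. Since $S$ consists of $k$ columns with the largest residuals, it contains all appended columns. ■

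Thus gross outliers proposed by any robust estimator can be certified, after which Algorithm 1 spends the remaining budget.

In one simple case the proposal is easy to make. Let $B=XX^T$ be invertible, and put $\ell=\max_ix_i^TB^{-1}x_i$. Suppose that $k_0\le1/(2\ell)$ and that each appended column has $x^TB^{-1}x\ge4\ell$. While $j\ge1$ of them remain, their leverage scores sum to at least $4\ell j/(1+4\ell j)>\ell j$. Original columns have leverage at most $\ell$. Repeatedly deleting the column of largest leverage therefore deletes the appended columns first, and it suffices to try the $k+1$ prefixes in parallel.

## 6 Limits on Certifying Sub-Optimality

The optimal variant of Chunk-A* bounds all completions of $S$ by $l(S)$, the PCA error at rank $r+k-|S|$ after removing $S$. Its final frontier, together with its answer, forms an *interlacing certificate*. This is a family of sets, each with $l(S)$ at least the optimum, such that every $k$-set contains a member of the family.

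**Theorem 4.** In the Gaussian model with $m=o(n)$, with probability $1-o(1)$ every interlacing certificate has at least $\binom nk^{1-o(1)}$ members.

*Proof.* Let $S$ be a $k$-set with typical complement $J$. Then $\|P_J\Sigma P_J\|\le100\kappa$. Given the retained columns,
$$E(\emptyset)-E(S)\le\sum_{i\in S}\|P_Jx_i\|^2$$
is dominated by $100\kappa\chi^2_{kd}$. A union bound shows that the optimum is at least $E(\emptyset)-Ck(d+L)$. It is also positive.

All eigenvalues of $XX^T$ are at least $n/20$. So for any $S$ of size at most $k$, either $l(S)=0$ or $l(S)\le E(\emptyset)-(k-|S|)n/20$. Every member of a certificate therefore has size at least $k-j$, where $j=\lfloor20Ck(d+L)/n\rfloor=o(k)$. It is contained in at most $\binom nj=\binom nk^{o(1)}$ of the $k$-sets. ■

Any certificate of a finite sub-optimality ratio must rule out a zero optimum. The next theorem adapts the planted sparse vector calculation of Mao and Wein (2021); see also Ding et al. (2021).

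**Theorem 5.** Let $\mathbb P_0$ be the Gaussian model with $r=m-1$ and $k\to\infty$. There is a distribution $\mathbb P_1$ whose optimum is zero with probability $1-o(1)$, such that every polynomial $F$ of degree $o(m^2k^2/n^3)$ satisfies
$$|\mathbb E_1F-\mathbb E_0F|\le o(1)\sqrt{\operatorname{Var}_0F}.$$

*Proof.* Work in whitened coordinates and put $\epsilon=k/(2n)$. Choose a uniform unit vector $u$. Replace the component of each column along $u$ by an independent variable $v$, which is $0$ with probability $1-\epsilon$ and $N(0,1/\epsilon)$ otherwise. With probability $1-o(1)$, all but at most $k$ columns lie in a hyperplane.

Let $c_j$ be the mean of the $j$th normalized Hermite polynomial at $v$. It vanishes for odd $j$. For even $j$,
$$c_j=\frac{(j-1)!!}{\sqrt{j!}}\Big[(1-\epsilon)(-1)^{j/2}+\epsilon(1/\epsilon-1)^{j/2}\Big].$$
So $c_2=0$, and $c_j^2\le4\epsilon^{2-j}$ for $j\ge4$. By Hermite expansion and Cauchy–Schwarz,
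$$\frac{|\mathbb E_1F-\mathbb E_0F|^2}{\operatorname{Var}_0F}\le\sum_{t=1}^{\deg F}\mathbb E\langle u,u'\rangle^t\;[a^t]\Big(\sum_jc_j^2a^j\Big)^n,$$
where $u'$ is an independent copy of $u$ and $[a^t]$ extracts a coefficient.

For $a^2\le\epsilon^2/2$, the generating function is at most $\exp(8na^4/\epsilon^2)$. The choice $a^4=t\epsilon^2/n$ is in this range. Also $\mathbb E\langle u,u'\rangle^t\le(t/m)^{t/2}$. The $t$th term is thus at most $\big(e^{32}tn/(m\epsilon)^2\big)^{t/4}$, and the sum is $o(1)$. ■

For $m=\lfloor n/L^{12}\rfloor$, this degree equals $\rho k^2/n^2$ up to logarithmic factors, which is the exponent in Theorem 2. This is evidence of hardness, not a lower bound for all algorithms. Jia and Vijayaraghavan (2026) show that low-degree predictions can fail for a different subspace recovery problem.

## 7 Conclusions

On Gaussian data, chunk elimination finds the exact optimum for up to about $n/\sqrt\rho$ removed points, and optimality can be certified in polynomial time. Beyond that range, the quantity $\rho k^2/n^2$ bounds both the number of greedy mistakes and the exponent of the search that repairs them, up to logarithmic factors. Correctness needs no assumption on the data, but our running-time analysis does. Non-Gaussian data, a constant fraction of removed points, and matching lower bounds at small rank are not covered.

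## References

Aida, S.; and Stroock, D. 1994. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Mathematical Research Letters* 1.

Beier, R.; and Vöcking, B. 2004. Probabilistic analysis of knapsack core algorithms. In *SODA*.

Bhaskara, A.; and Kumar, S. 2018. Low rank approximation in the presence of outliers. In *APPROX/RANDOM*.

Dahiya, Y.; Fomin, F.; Panolan, F.; and Simonov, K. 2021. Fixed-parameter and approximation algorithms for PCA with outliers. In *ICML*.

Davidson, K.; and Szarek, S. 2001. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1.

Dey, S.; Dubey, Y.; and Molinaro, M. 2021. Branch-and-bound solves random binary IPs in polytime. In *SODA*.

Ding, Y.; Kunisky, D.; Wein, A.; and Bandeira, A. 2021. The average-case time complexity of certifying the restricted isometry property. *IEEE Transactions on Information Theory* 67.

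Hardt, M.; and Moitra, A. 2013. Algorithms and hardness for robust subspace recovery. In *COLT*.

Jia, H.; and Vijayaraghavan, A. 2026. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.

Koiran, P.; and Zouzias, A. 2014. Hidden cliques and the certification of the restricted isometry property. *IEEE Transactions on Information Theory* 60.

Mao, C.; and Wein, A. 2021. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.

Meckes, E. 2019. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

Meng, X.; Gómez, A.; and Mazumder, R. 2026. Computation of least trimmed squares: A branch-and-bound framework with hyperplane arrangement enhancements. arXiv:2604.11584.

Rivlin, T. 1990. *Chebyshev Polynomials*. Wiley, second edition.

Rubinstein, I.; and Hopkins, S. 2025. Robustness auditing for linear regression: To singularity and beyond. In *ICLR*.

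Shah, S.; He, B.; Maung, C.; and Schweitzer, H. 2018. Computing robust principal components by A* search. *International Journal on Artificial Intelligence Tools* 27(7).

Simonov, K.; Fomin, F.; Golovach, P.; and Panolan, F. 2019. Refined complexity of PCA with outliers. In *ICML*.

Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.

Vu, V.; Cho, J.; Lei, J.; and Rohe, K. 2013. Fantope projection and selection: A near-optimal convex relaxation of sparse PCA. In *NIPS*.

Wan, G.; and Schweitzer, H. 2021. Accelerated combinatorial search for outlier detection with provable bounds on sub-optimality. In *AAAI*.
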